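\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Stable Source Coding with Real-Valued Inputs:\\ Optimal Exponents from the Waist Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder is $(D,D')$-stable if inputs within distance $D$ always receive codewords that differ in at most $D'$ bits. Wen and Gohari bounded the rate of such encoders by counting inside one type class. We show that real-valued inputs bring a topological obstruction that this counting misses. Let the blocklength $n$ be large and let $d_1=D/n\le 1/3$. For a standard Gaussian source with squared-error distance, at any fixed distortion below one and any fixed rate above the rate--distortion function, the least $D'$ has order $1+nd_1^{1/4}$, up to a factor $\ln^{1/4}(1/d_1)$. For lossless coding of fair bits at a fixed rate $R\ge1$, by an encoder defined on $[0,1]^n$ with the $\ell_1$ distance, it has order $1+nd_1^{1/2}$, up to a factor $\ln^{1/2}(1/d_1)$. We deduce that, over finite alphabets whose size grows with $1/d_1$, every converse based on the type-class graph homomorphism can underestimate $D'$ by an arbitrarily large factor.
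\end{abstract}

\section{Introduction}

Learned compressors tend to respond mildly to small changes of their input, whereas the index produced by a classical source code may change completely. To measure the cost of a mild response, Wen and Gohari \cite{WG} call an encoder $f$ \emph{$(D,D')$-stable} if, for all $x,\tilde x\in\mathcal X^n$,
\begin{equation}\label{eq:stab}
\sum_{i=1}^n d_I(x_i,\tilde x_i)\le D\quad\implies\quad d_H\bigl(f(x),f(\tilde x)\bigr)\le D',
\end{equation}
where $d_I$ is a distance on letters and $d_H$ is the Hamming distance. They show that a stable lossless encoder restricts to an injective graph homomorphism on most of a typical type class. Comparing degrees and clique sizes then gives converse bounds, which they evaluate for binary sources.

Their work suggests two questions. First, the jump of a vector quantizer at a cell boundary is one of their motivating examples, but their bounds concern lossless coding. How stable can a quantizer be? Second, \eqref{eq:stab} constrains all inputs, while the homomorphism involves only typical ones. They propose other graph invariants as a way to further converses. Could any such invariant give a tight converse in general?

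We answer the first question up to a logarithmic factor, and the second in the negative. Both answers come from one observation. A stable encoder on $\mathbb R^n$ is close to a continuous map into a space of dimension $O(D')$, and Gromov's waist inequality \cite{Gromov} forces such a map to have a large fiber. The encoder must therefore give nearly the same codeword to many very different inputs. These inputs may all be atypical. Our proofs show, in effect, that they cannot be kept far from the typical ones.

For discrete inputs, related conditions appear as smooth compression \cite{MM} and update efficiency \cite{MCW}. For real inputs, the closest work we know is on \emph{secluded partitions} \cite{VW}, where one bounds the number of cells that a small ball can meet. Our question concerns the distances between the binary labels of those cells, under an average distortion constraint. Topological obstructions are also known for neural compression of the circle \cite{BWB} and for replicable learning \cite{CCMY}. We are not aware of an earlier determination of either exponent found here.

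\smallskip
\noindent\textbf{Contributions.}
At a fixed rate, we find the exponent of $D/n$ in the least possible $D'/n$. It is $1/4$ for Gaussian quantization under squared error, and $1/2$ for fair bits whose encoder accepts inputs in $[0,1]^n$ under the $\ell_1$ distance. The bounds cover both the linear and the sublinear regime. We then transfer the second result to the lossless finite-alphabet model of \cite{WG}. There we give sources for which the type-class homomorphism exists with $D'=2D$, although every code needs $D'$ of order nearly $\sqrt{nD}$. These sources have large alphabets with rare letters, and we make no claim about tightness for binary alphabets.

\smallskip
\noindent\textbf{Organization.}
The models are defined in Section \ref{sec:prelim}. The results are in Section \ref{sec:bounds} and their proofs in Section \ref{sec:proofs}. Section \ref{sec:eval} compares the bounds in several regimes, and Section \ref{sec:future} lists what remains open.

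\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

A code of blocklength $n$ and rate $R$ consists of a Borel encoder $f:\mathcal X^n\to\{0,1\}^\ell$, where $\ell=\lfloor nR\rfloor$, and a decoder $g:\{0,1\}^\ell\to\mathcal X^n$. The source $X=(X_1,\dots,X_n)$ is i.i.d. We consider three models.
\begin{itemize}
\item \emph{Gaussian source.} Here $\mathcal X=\mathbb R$, $X_i\sim N(0,1)$ and $d_I(x,\tilde x)=(x-\tilde x)^2$, so that \eqref{eq:stab} concerns inputs within Euclidean distance $\sqrt D$. The distortion is $\frac1n\mathbb E\|X-g(f(X))\|_2^2$.
\item \emph{Fair bits with real inputs.} Here $\mathcal X=[0,1]$, $X_i$ is uniform on $\{0,1\}$ and $d_I(x,\tilde x)=|x-\tilde x|$. The error probability is $\Pr[g(f(X))\ne X]$.
\item \emph{Finite alphabets.} Here $\mathcal X=\mathcal X_q\triangleq\{0,\frac1q,\frac2q,\dots,1\}$, $X_i\sim P_X$ and $d_I(x,\tilde x)=|x-\tilde x|$. As in \cite{WG}, a rate $R$ is \emph{$(nd_1,nd_2)$-achievable} if some sequence of $(nd_1,nd_2)$-stable codes of rate $R$ has vanishing error probability.
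\end{itemize}

\subsection{Notations}

Throughout,
\[
d_1\triangleq D/n\in(0,\tfrac13],\qquad L\triangleq\ln(1/d_1)\ge1 .
\]
In the first two models, $d_1$ may depend on $n$. We write $\log$ for the base-$2$ logarithm and $h_2$ for the binary entropy. The standard Gaussian measure and the closed Euclidean unit ball of $\mathbb R^k$ are $\gamma_k$ and $B^k$, and $\Phi$ is the standard normal distribution function.

For a finite alphabet and a type $\pi_n$, the graph $G_n(\pi_n,D)$ joins distinct sequences of type $\pi_n$ whose distance is at most $D$. The graph $H_n(\ell,D')$ joins distinct words of $\{0,1\}^\ell$ whose Hamming distance is at most $D'$. These are the source and codeword graphs of \cite{WG}.

\section{Converse and achievability bounds}\label{sec:bounds}

\begin{theorem}[Gaussian source]\label{thm:gauss}
Fix $R>0$ and $0<\Delta<1$. There are constants $c,C,n_0>0$, depending only on $R$ and $\Delta$, such that the following hold for all $0<d_1\le\frac13$.
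\begin{itemize}
\item[(i)] Every $(nd_1,D')$-stable code of rate $R$ and distortion at most $\Delta$ satisfies
\[
D'\ \ge\ \max\Bigl\{1,\ c\,n\Bigl(\frac{d_1}{\ln(1/d_1)}\Bigr)^{1/4}\Bigr\}.
\]
\item[(ii)] If $R>\frac12\log\frac1\Delta$ and $n\ge n_0$, such a code exists with $D'=1+Cnd_1^{1/4}$.
\end{itemize}
\end{theorem}

Thus the exponent is the same at every fixed rate above the rate--distortion function. Extra rate can improve only the constant and, possibly, the logarithmic factor.

\begin{theorem}[Fair bits with real inputs]\label{thm:bits}
Fix $R>0$. There is a constant $c>0$, depending only on $R$, such that the following hold for all $n$ and all $0<d_1\le\frac13$.
\begin{itemize}
\item[(i)] Every $(nd_1,D')$-stable code of rate $R$ and error probability at most $\frac13$ satisfies
\[
D'\ \ge\ \max\Bigl\{1,\ c\,n\Bigl(\frac{d_1}{\ln(1/d_1)}\Bigr)^{1/2}\Bigr\}.
\]
\item[(ii)] If $R\ge1$, such a code exists with zero error and $D'=1+9n\sqrt{d_1}$.
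\end{itemize}
\end{theorem}

The converse persists on finite alphabets, however unlikely the letters between $0$ and $1$ are.

\begin{theorem}[Finite alphabets]\label{thm:finite}
Fix $R>0$ and $0<p<\frac12$. There is a constant $c>0$, depending only on $R$ and $p$, with the following property. Let $0<d_1\le\frac13$ and $q\ge2/d_1$, and let $P_X$ be a distribution on $\mathcal X_q$ with $P_X(0),P_X(1)\ge p$. If $R$ is $(nd_1,nd_2)$-achievable, then
\[
d_2\ \ge\ c\sqrt{d_1/\ln(1/d_1)}.
\]
\end{theorem}

\begin{proposition}[Limits of the type-class reduction]\label{prop:gap}
Let $R>1$, $0<d_1\le\min\{\frac13,R-1\}$ and $q=\lceil2/d_1\rceil$. There is a distribution $P_X$ of full support on $\mathcal X_q$, with $P_X(0)=P_X(1)\ge\frac13$, for which the following hold.
\begin{itemize}
\item[(i)] For every sequence of types $\pi_n\to P_X$ and all large $n$, there is an injective homomorphism from $G_n(\pi_n,nd_1)$ to $H_n(\lfloor nR\rfloor,2nd_1)$.
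\item[(ii)] The rate $R$ is $(nd_1,10n\sqrt{d_1})$-achievable.
\end{itemize}
\end{proposition}

For this source, no consequence of the homomorphism can exclude $d_2=2d_1$. This covers degrees, cliques, independence numbers and the no-homomorphism lemma. Yet by Theorem \ref{thm:finite} and part (ii), the infimum of the feasible $d_2$ is $d_1^{1/2+o(1)}$ as $d_1\to0$ with $R$ fixed.

\section{Proofs}\label{sec:proofs}

In the converses of Theorems \ref{thm:gauss} and \ref{thm:bits}, we may assume $R\ge1$ by padding codewords with zeros. We put $r\triangleq\lfloor D'\rfloor$. We often apply stability along a line segment divided into short steps. In particular, $r=0$ would make $f$ constant, which gives distortion at least $1$ or error probability at least $\frac12$. Hence $r\ge1$.

\subsection{A heavy Hamming ball}

We use the following form of the waist inequality. A complete proof is given in \cite[Theorem 1.1]{Klartag}.

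\begin{theorem}[Gromov \cite{Gromov}, 2003]\label{thm:waist}
Let $1\le k\le n$. Every continuous map from $\mathbb R^n$ to $\mathbb R^k$ has a fiber $\Sigma$ such that $\gamma_n(\Sigma+uB^n)\ge\gamma_k(uB^k)$ for all $u>0$.
\end{theorem}

\begin{lemma}[Heavy ball]\label{lem:heavy}
Let $r$ be an integer with $1\le r\le n/6$, and let $\varepsilon>0$. Let $\phi:\mathbb R^n\to\{0,1\}^\ell$ be a Borel map with $d_H(\phi(s),\phi(\tilde s))\le r$ whenever $\|s-\tilde s\|_2\le\varepsilon$. Then there is a word $y$ such that, for $S\sim\gamma_n$ and all $t>0$,
\begin{align}
\Pr[d_H(\phi(S),y)\le4r]&\ge\Bigl(\tfrac13\min\{1,\varepsilon/\sqrt n\}\Bigr)^{6r},\label{eq:small}\\
\Pr[d_H(\phi(S),y)>4r+t]&\le\frac{6r^3}{t^2\varepsilon^2}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Let $F(s)\in[0,1]^\ell$ be the Lebesgue average of $\phi$ over $s+\varepsilon B^n$. Then $F$ is continuous and $\|F(s)-\phi(s)\|_1\le r$. Define
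\[
\tilde F_j(s)\triangleq\min\bigl\{1,\max\{0,3F_j(s)-1\}\bigr\}.
\]
We have $\tilde F_j(s)=\phi_j(s)$ unless $|F_j(s)-\phi_j(s)|>\frac13$. So $\tilde F(s)$ and $\phi(s)$ differ in fewer than $3r$ coordinates. In particular, $\tilde F$ maps into the union $\mathcal K$ of the faces of $[0,1]^\ell$ of dimension at most $3r-1$.

The difference set $\mathcal K-\mathcal K$ lies in finitely many linear subspaces of dimension at most $6r-1$. A generic linear map $T:\mathbb R^\ell\to\mathbb R^{6r}$ is injective on each of them, and hence on $\mathcal K$. Apply Theorem \ref{thm:waist} to $T\circ\tilde F$. On the resulting fiber $\Sigma$, the map $\tilde F$ has a constant value $z$. Set $y_j=\lfloor z_j\rfloor$. Then $d_H(\phi(s),y)\le3r$ on $\Sigma$, and stability gives
\[
d_H(\phi(s),y)\le3r+r\lceil u/\varepsilon\rceil\qquad\text{for all }s\in\Sigma+uB^n.
\]

For \eqref{eq:small}, take $u=\varepsilon$. With $a=\min\{1,\varepsilon/\sqrt n\}$, the ball $\varepsilon B^{6r}$ contains $[-a,a]^{6r}$, and $\gamma_1([-a,a])\ge a/3$. For \eqref{eq:tail}, take $u=t\varepsilon/r$ and use Markov's inequality in the form $\gamma_{6r}(uB^{6r})\ge1-6r/u^2$.
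\end{proof}

\subsection{Relating heavy balls to the noise level}

A single heavy ball contradicts nothing, since the bound \eqref{eq:small} is small enough to be absorbed in the distortion or the error probability. We will instead generate the input from a center $V$ and a weak noise, and apply Lemma \ref{lem:heavy} to the noise for each value of $V$. This yields a heavy ball for every center. Hypercontractivity limits how heavy all these balls can be.

\begin{theorem}[Bonami \cite{Bonami}, 1970; Nelson \cite{Nelson}, 1973]
Let $(V_i,W_i)$, $1\le i\le n$, be i.i.d.\ pairs with correlation $\rho\in[0,1]$. Suppose that each pair consists either of uniform bits or of jointly Gaussian standard variables. Then $\|\mathbb E[h(W)\mid V]\|_{L^2}\le\|h(W)\|_{L^{1+\rho^2}}$ for every bounded Borel function $h$.
\end{theorem}

If $0\le h\le1$ and $\rho^2\le1-\tau$, it follows that
\begin{equation}\label{eq:hyper}
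\mathbb E\bigl[\mathbb E[h(W)\mid V]^2\bigr]\le\bigl(\mathbb Eh(W)\bigr)^{2/(1+\rho^2)}\le\bigl(\mathbb Eh(W)\bigr)^{1+\tau/2}.
\end{equation}

Given $R\ge1$ and $b>0$, fix $\alpha=\alpha(R,b)\in(0,\frac14]$ with $(eR/2\alpha)^{2\alpha}\le e^b$. The bound $\sum_{i\le t}\binom\ell i\le(e\ell/t)^t$ shows that
\begin{equation}\label{eq:ball}
\text{a Hamming ball of radius $2\alpha n$ in $\{0,1\}^\ell$ has at most $e^{bn}$ points.}
\end{equation}

\begin{lemma}[Noise level bound]\label{lem:noise}
For $R\ge1$, $b>0$ and $0<\delta\le1$, there is $c_0=c_0(R,b,\delta)>0$ with the following property. Let $(V,Y)$ be a random pair with $Y\in\{0,1\}^\ell$, and let $y(V)$ be a word depending measurably on $V$. Let $r\ge1$ be an integer, $L\ge1$ and $0<\tau\le1$. Suppose that
\begin{itemize}
\item[(a)] some event $\mathcal E$ satisfies $\Pr[\mathcal E]\ge\delta$ and $\Pr[\mathcal E,\,Y=y]\le e^{-3bn}$ for all words $y$;
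\item[(b)] $\mathbb E\bigl[\Pr[Y\in A\mid V]^2\bigr]\le\Pr[Y\in A]^{1+\tau/2}$ for all $A\subseteq\{0,1\}^\ell$;
\item[(c)] $\Pr[d_H(Y,y(V))\le4r\mid V]\ge e^{-21rL}$ almost surely;
\item[(d)] $\Pr[d_H(Y,y(V))>\alpha n]\le\delta/4$.
\end{itemize}
Then $rL\ge c_0\tau n$.
\end{lemma}

\begin{proof}
Suppose that $rL<c_0\tau n$. Then $1\le r<c_0n$. By taking $c_0$ small, we may assume that $e^{-bn}\le\delta/4$ and $\lfloor\alpha n\rfloor-4r\ge\alpha n/2$.

We first show that the ball around $y(V)$ often has small unconditional probability. Put $\mu_t(y)\triangleq\Pr[d_H(Y,y)\le t]$. By (a) and \eqref{eq:ball},
\[
\mathbb E\bigl[\mathbf 1_{\mathcal E}\,\mu_{2\alpha n}(Y)\bigr]
=\sum_{y}\Pr[Y=y]\,\Pr[\mathcal E,\ d_H(Y,y)\le2\alpha n]\le e^{-2bn}.
\]
Markov's inequality gives $\Pr[\mu_{2\alpha n}(Y)\le e^{-bn}]\ge\delta-e^{-bn}$. If $d_H(Y,y(V))\le\alpha n$, then $\mu_{\alpha n}(y(V))\le\mu_{2\alpha n}(Y)$. By (d), the event
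\[
\mathcal G\triangleq\bigl\{\mu_{\alpha n}(y(V))\le e^{-bn}\bigr\}
\]
therefore has probability at least $\delta/2$.

Next we replace overlapping balls by disjoint cells, using bit sampling as in \cite{IM}. For a set $J$ of $\lfloor\alpha n\rfloor$ coordinates, partition $\{0,1\}^\ell$ into cells of words that agree outside $J$. Let $A_J(y)$ be the cell of $y$, and define
\[
Z_J\triangleq\sum_{\text{cells }A:\ \Pr[Y\in A]\le e^{-bn}}\Pr[Y\in A\mid V]^2 .
\]
The cells are disjoint, so (b) gives $\mathbb EZ_J\le e^{-\tau bn/2}$. Each cell has diameter at most $\alpha n$. Hence, on $\mathcal G$, the cell $A_J(y(V))$ occurs in the sum.

A uniformly random $J$ contains any given set of at most $4r$ coordinates with probability at least
\[
\Bigl(\frac{\lfloor\alpha n\rfloor-4r}{\ell}\Bigr)^{4r}\ge\Bigl(\frac{\alpha}{2R}\Bigr)^{4r}.
\]
By (c), the average over $J$ of $\Pr[Y\in A_J(y(V))\mid V]$ is thus at least $e^{-21rL}(\alpha/2R)^{4r}$. Jensen's inequality now gives
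\[
e^{-\tau bn/2}\ \ge\ \frac\delta2\,e^{-42rL}\Bigl(\frac{\alpha}{2R}\Bigr)^{8r}.
\]
Since $r,L\ge1$, we obtain $\tau bn/2\le rL\bigl(42+8\ln(2R/\alpha)+\ln(2/\delta)\bigr)$. This is a contradiction for small $c_0$.
\end{proof}

\subsection{The Gaussian converse bound}

\begin{proof}[Proof of Theorem \ref{thm:gauss}(i)]
Put $\Delta'=(1+\Delta)/2$, $\delta=1-\Delta/\Delta'$ and $b=(\Delta'-1-\ln\Delta')/6>0$. These fix $\alpha$ and $c_0$. Suppose that $r\le cn(d_1/L)^{1/4}$, where $c$ is small in terms of $\alpha,\delta,c_0$. In particular, $r\le cn\le\alpha n/8$. Set
\[
\tau\triangleq\tfrac12\,d_1^{1/4}L^{3/4}.
\]
Then $\tau\le\frac12(3/e)^{3/4}<1$ and $rL\le2c\tau n$. Write the source as $X=\sqrt{1-\tau}\,V+\sqrt\tau\,S$, with $V,S\sim\gamma_n$ independent, and let $Y=f(X)$. We check the hypotheses of Lemma \ref{lem:noise}.

For (a), let $\mathcal E=\{\|X-g(Y)\|_2^2\le n\Delta'\}$. Markov's inequality gives $\Pr[\mathcal E]\ge\delta$. Among balls of a given radius, the centered one has the largest Gaussian measure. The Chernoff bound therefore gives
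\[
\Pr[\mathcal E,\,Y=y]\le\Pr\bigl[\|X\|_2^2\le n\Delta'\bigr]\le e^{-3bn}.
\]
Hypothesis (b) is \eqref{eq:hyper} with $W=X$ and $h=\mathbf 1_{f^{-1}(A)}$.

For each $v$, the map $s\mapsto f(\sqrt{1-\tau}\,v+\sqrt\tau\,s)$ satisfies the assumptions of Lemma \ref{lem:heavy} with $\varepsilon=\sqrt{nd_1/\tau}$. Let $y(v)$ be the lexicographically first word satisfying \eqref{eq:small}, and \eqref{eq:tail} for $t=\alpha n/2$. This choice is measurable. Since $\varepsilon\ge\sqrt{nd_1}$ and $d_1\le\frac13$, the right side of \eqref{eq:small} is at least $d_1^{9r}$. This proves (c). As $4r\le\alpha n/2$, inequality \eqref{eq:tail} gives
\[
\Pr[d_H(Y,y(V))>\alpha n]\le\frac{24\,r^3\tau}{\alpha^2n^3d_1}\le\frac{12c^3}{\alpha^2}\le\frac\delta4,
\]
which is (d).

Lemma \ref{lem:noise} yields $rL\ge c_0\tau n$. This contradicts $rL\le2c\tau n$ when $c<c_0/2$.
\end{proof}

\subsection{The lossless converse bounds}

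\begin{proof}[Proof of Theorem \ref{thm:bits}(i)]
Put $\delta=\frac12$ and $b=(\ln2)/4$. Suppose that $r\le cn\sqrt{d_1/L}$, where $c<\frac1{100}$ is small in terms of $\alpha$ and $c_0$. Set $\tau\triangleq\frac13\sqrt{d_1L}$. Then
\begin{equation}\label{eq:params}
d_1^{3/2}\le\tau\le\tfrac13,\qquad r\le cn,\qquad rL\le3c\tau n,\qquad r\tau/d_1\le cn/3 .
\end{equation}
Let $V$ be uniform on $\{0,1\}^n$, and let $S\sim\gamma_n$ be independent of $V$. We move $V$ into the solid cube by defining
\[
\psi(s)\triangleq\min\bigl\{1,\max\{0,2-\Phi(s)/\tau\}\bigr\},\qquad
U_i\triangleq|V_i-\psi(S_i)|,\qquad Y\triangleq f(U).
\]
Given $V_i$, the letter $U_i$ equals $1-V_i$ with probability $\tau$, is uniform on $[0,1]$ with probability $\tau$, and equals $V_i$ otherwise.

The same channel can be realized in two steps. First flip each bit with probability $\tau/(1-\tau)$, obtaining $W$. Then replace each letter by a uniform one with probability $\tau$. The correlation of $V_i$ and $W_i$ is $(1-3\tau)/(1-\tau)\in[0,1-\tau]$. So \eqref{eq:hyper}, with $h(w)=\Pr[Y\in A\mid W=w]$, proves (b).

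The function $\psi$ is $(1/\tau)$-Lipschitz. For fixed $V$, moving $S$ by Euclidean distance at most $\varepsilon=\tau d_1\sqrt n$ therefore moves $U$ by at most $nd_1$ in $\ell_1$. Lemma \ref{lem:heavy} supplies a word $y(V)$. By \eqref{eq:params}, the right side of \eqref{eq:small} is at least $(d_1^{5/2}/3)^{6r}\ge d_1^{21r}$. This proves (c).

Let $\mathcal F$ be the event that $\psi(S_i)\ne0$ for at most $4\tau n$ indices $i$. It is independent of $V$. The number of such indices is binomial with mean $2\tau n$, so the Chernoff bound and \eqref{eq:params} give
\begin{equation}\label{eq:F}
\Pr[\mathcal F^c]\le e^{-2\tau n/3}<e^{-21rL}<\tfrac18 .
\end{equation}
On $\mathcal F$ we have $\|U-V\|_1\le4\tau n$, and hence
\begin{equation}\label{eq:close}
d_H(Y,f(V))\le r\lceil4\tau/d_1\rceil\le3cn .
\end{equation}
By (c) and \eqref{eq:F}, for each value of $V$ the event $\{d_H(Y,y(V))\le4r\}$ meets $\mathcal F$. Thus $d_H(y(V),f(V))\le7cn$ always. It follows that $d_H(Y,y(V))\le10cn\le\alpha n$ on $\mathcal F$, which proves (d).

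Finally, let $\mathcal E=\mathcal F\cap\{g(f(V))=V\}$, so that $\Pr[\mathcal E]\ge\frac23-\frac18\ge\delta$. On $\mathcal E\cap\{Y=y\}$, inequality \eqref{eq:close} places $V$ in the image under $g$ of the ball of radius $\alpha n$ around $y$. By \eqref{eq:ball}, this has probability at most $e^{bn}2^{-n}=e^{-3bn}$, which proves (a).

Lemma \ref{lem:noise} now contradicts \eqref{eq:params} when $c<c_0/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Write $P_X$ as a mixture that gives weight $2p$ to the uniform distribution on $\{0,1\}$. Let $I$ be the set of positions drawn from this component. We have $\Pr[|I|\ge pn]\to1$, and the error probability of the given codes tends to zero. So for large $n$ we can fix $I$, and the letters outside $I$, so that $n'\triangleq|I|\ge pn$ and the conditional error probability is at most $\frac13$. The letters in $I$ are then independent fair bits.

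Define an encoder on $[0,1]^I$ as follows. Replace each $u_i$ by $\lfloor qu_i\rfloor/q$, insert the fixed letters, and apply the given encoder. Rounding fixes $0$ and $1$, and it increases $\ell_1$ distances by at most $n'/q\le n'd_1/2$. The new encoder is therefore $(n'd_1/2,\,nd_2)$-stable, and its rate is at most $R/p$. Let $c'$ be the constant of Theorem \ref{thm:bits} for that rate. Since $\ln(2/d_1)\le2L$,
\[
nd_2\ \ge\ c'n'\sqrt{\frac{d_1/2}{\ln(2/d_1)}}\ \ge\ \frac{c'p}{2}\,n\sqrt{d_1/L}.\qedhere
\]
\end{proof}

\subsection{Stable encoders}

Our encoders fade the index of a cell to the zero word, one bit at a time, as the input approaches the boundary of the cell. This is a discrete form of the tree maps of Alpert and Guth \cite{AG}, which send the boundaries of a family of cells to one point.

\begin{lemma}[Fading]\label{lem:fade}
Let $\Omega$ be a subset of a normed space, and let $w:\Omega\to\{0,1\}^m$. Let $\Gamma:\Omega\to[0,1]$ be $K$-Lipschitz, with
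\begin{equation}\label{eq:margin}
\Gamma(x)+\Gamma(\tilde x)\le K\|x-\tilde x\|\qquad\text{whenever }w(x)\ne w(\tilde x).
\end{equation}
Obtain $\bar w(x)$ from $w(x)$ by keeping the first $\lfloor m\Gamma(x)\rfloor$ bits and setting the others to zero. Then
\[
d_H(\bar w(x),\bar w(\tilde x))\le1+Km\|x-\tilde x\|\qquad\text{for all }x,\tilde x\in\Omega.
\]
\end{lemma}

The short proof is in the appendix. We apply the lemma block by block. For $1\le k\le n$, the coordinates can be split into $\lfloor n/k\rfloor$ blocks with lengths in $[k,2k)$.

\begin{proof}[Proof of Theorem \ref{thm:bits}(ii)]
On a block, let $w(x)$ be obtained by rounding each coordinate to the nearest bit, and put
\[
\Gamma(x)=\max\{0,\,1-2\|x-w(x)\|_1\}.
\]
Since $\|x-w(x)\|_1$ is the distance to the set of vertices, $\Gamma$ is $2$-Lipschitz. This gives \eqref{eq:margin} with $K=2$ if one of the two values of $\Gamma$ is zero. If both are positive and $w(x)\ne w(\tilde x)$, then \eqref{eq:margin} follows from
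\[
1\le\|w(x)-x\|_1+\|x-\tilde x\|_1+\|\tilde x-w(\tilde x)\|_1 .
\]

Let $f$ be the concatenation of the words $\bar w$ over all blocks. It leaves every binary block unchanged, so it has rate $1$ and zero error. Take $k=\min\{n,\lceil d_1^{-1/2}\rceil\}$. By Lemma \ref{lem:fade}, inputs within distance $nd_1$ receive codewords within distance
\[
n/k+4k\,nd_1\le1+9n\sqrt{d_1}.\qedhere
\]
\end{proof}

For the Gaussian source, we need cells in $\mathbb R^k$ whose typical points are at distance of order $k^{-1/2}$ from the boundary. Partitions with margins of this order are known from high-dimensional rounding \cite{KORW}. We obtain them from a good codebook by the exponential shifts of Miller, Peng and Xu \cite{MPX}.

\begin{proof}[Proof of Theorem \ref{thm:gauss}(ii)]
\textit{One block.}
Choose $\Delta_0<\Delta$ with $R>\frac12\log\frac1{\Delta_0}$. By the rate--distortion theorem \cite[Chapter 10]{CT}, there is an integer $n_0$ such that, for every $k\ge n_0$, there are $M=2^{\lfloor kR\rfloor}\ge2$ points $z_j\in\sqrt k\,B^k$ with
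\[
\mathbb E\min_j\|X-z_j\|_2^2\le k\Delta_0,\qquad X\sim\gamma_k.
\]
The norm constraint is harmless. Indeed, projecting a codebook onto $\sqrt k\,B^k$ adds at most $\bigl(\mathbb E(\|X\|_2-\sqrt k)^2\bigr)^{1/2}\le\sqrt2$ to its root mean square error, and the rate inequality is strict.

Let $\eta>0$, and let $E_1,\dots,E_M$ be independent exponential variables of mean one, independent of $X$. Define the scores
\[
\sigma_j(x)\triangleq\eta E_j/\sqrt k-\|x-z_j\|_2 .
\]
Let $w(x)\in\{0,1\}^{\lfloor kR\rfloor}$ be the first index of largest score, and let $\kappa(x)$ be the difference between the two largest scores. Each score is $1$-Lipschitz, so $\kappa$ is $2$-Lipschitz. If $w(x)=i\ne j=w(\tilde x)$, then
\[
\kappa(x)+\kappa(\tilde x)\le\sigma_i(x)-\sigma_j(x)+\sigma_j(\tilde x)-\sigma_i(\tilde x)\le2\|x-\tilde x\|_2 .
\]
Thus Lemma \ref{lem:fade} applies with $\Gamma=\min\{1,\sqrt k\,\kappa/\eta^2\}$ and $K=2\sqrt k/\eta^2$. The encoder is $\bar w$, and the decoder maps $j$ to $z_j$.

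Fix $x$ and $j$, and condition on all $E_i$ with $i\ne j$. Up to a null event, $j$ has the largest score exactly when $E_j\ge a$, for some real number $a$. It leads by at least $\eta^2/\sqrt k$ when $E_j\ge a+\eta$, and $\Pr[E_j\ge a+\eta]\ge e^{-\eta}\Pr[E_j\ge a]$. Averaging and summing over $j$, we get $\Pr[\Gamma(x)<1]\le1-e^{-\eta}\le\eta$.

Since $\bar w=w$ wherever $\Gamma=1$,
\[
\|X-z_{\bar w(X)}\|_2\le\min_j\|X-z_j\|_2+\frac{\eta}{\sqrt k}\max_jE_j+2\sqrt k\,\mathbf 1\{\Gamma(X)<1\}.
\]
The variable $\max_jE_j$ has mean at most $1+\ln M$ and variance at most $\pi^2/6$, so its $L^2$ norm is at most $(R+3)k$. By Minkowski's inequality, the left side has $L^2$ norm at most
\[
\sqrt k\,\bigl(\sqrt{\Delta_0}+(R+3)\eta+2\sqrt\eta\bigr).
\]
Choose $\eta=\eta(R,\Delta)$ so that this is at most $\sqrt{k\Delta}$. Some realization of $E_1,\dots,E_M$ then gives distortion at most $\Delta$, and we fix one.

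\smallskip
\noindent\textit{Concatenation.}
Take $k=\min\{n,\lceil n_0d_1^{-1/4}\rceil\}$, and use such a code on every block. The total length is at most $\lfloor nR\rfloor$ and the distortion is at most $\Delta$. On each block, the factor $Km$ of Lemma \ref{lem:fade} is at most $C_1k^{3/2}$, where $C_1=2^{5/2}R/\eta^2$. If $\|x-\tilde x\|_2^2\le nd_1$, the Cauchy--Schwarz inequality gives
\[
d_H(f(x),f(\tilde x))\le\frac nk+C_1k^{3/2}\sqrt{\frac nk}\,\sqrt{nd_1}
\le1+(1+2n_0C_1)\,nd_1^{1/4}.\qedhere
\]
\end{proof}

\section{Evaluations of the bounds}\label{sec:eval}

The table lists the least possible $D'$, with logarithmic factors suppressed. The rate and distortion are fixed and satisfy the assumptions of part (ii) of the relevant theorem.

\begin{center}
\begin{tabular}{l|ccc}
 & $D=1/n$ & $D=1$ & $D=nd_1$, with $d_1\le\frac13$ fixed\\ \hline
Gaussian source & $n^{1/2}$ & $n^{3/4}$ & $nd_1^{1/4}$\\
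Fair bits with real inputs & $1$ & $n^{1/2}$ & $nd_1^{1/2}$
\end{tabular}
\end{center}

For fair bits with binary inputs, the identity map has $D'=D$, which meets the bound of \cite{WG} for constant $D$. Once the encoder must accept all of $[0,1]^n$, a perturbation of total size one changes $n^{1/2-o(1)}$ bits somewhere.

Typical inputs do not account for the Gaussian exponent either. Consider the sign quantizer, which has rate $1$ and distortion $1-2/\pi$, and fix $d_1$. With probability tending to one, at most $nd_1^{1/3}$ coordinates satisfy $|X_i|\le d_1^{1/3}$. A perturbation of squared norm $nd_1$ changes the signs of at most $nd_1^{1/3}$ other coordinates. This estimate, familiar from binary embeddings \cite{OR}, gives \eqref{eq:stab} with $D'=2nd_1^{1/3}$ for every typical $x$ and every $\tilde x$. By Theorem \ref{thm:gauss}, when $d_1$ is small, no code with the same rate and distortion does this for all $x$.

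\section{Future work}\label{sec:future}

Our upper and lower bounds differ by factors of order $\ln^{1/4}(1/d_1)$ and $\ln^{1/2}(1/d_1)$. These enter through \eqref{eq:small}, and we have not been able to remove them. We have also not determined how the constants depend on the rate. Finally, the alphabet in Proposition \ref{prop:gap} grows as $d_1\to0$, so it does not settle whether the type-class reduction loses anything for binary sources in the linear regime.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:fade}}

If $w(x)=w(\tilde x)$, the two faded words can differ only between their cut points. There are at most $1+m|\Gamma(x)-\Gamma(\tilde x)|$ such positions, and $\Gamma$ is $K$-Lipschitz. If $w(x)\ne w(\tilde x)$, the distance between the faded words is at most the sum of their weights. This sum is at most $m(\Gamma(x)+\Gamma(\tilde x))$, and \eqref{eq:margin} applies. \qed

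\subsection*{Proof of Proposition \ref{prop:gap}}

Choose $0<\theta\le d_1/4$ with $h_2(\theta)+\theta\log(q+1)<d_1/2$. A \emph{correction list} consists of at most $\theta n$ positions, with a letter of $\mathcal X_q$ for each. For large $n$, the correction lists can be indexed by words of $\lfloor nd_1/2\rfloor$ bits.

Put $k=\lceil d_1^{-1/2}\rceil$ and $\eta=\theta/(4k)$. Let $P_X(0)=P_X(1)=(1-\eta)/2$, and spread the remaining mass evenly over the other letters. Call a sequence \emph{typical} if at most $2\eta n$ of its letters lie outside $\{0,1\}$. The source is typical with probability tending to one. If $\pi_n\to P_X$, then all sequences of type $\pi_n$ are typical for large $n$.

Both maps below output an $n$-bit base word, followed by the index of the correction list that turns the base word into $x$. They are injective on typical sequences. Their length is $n+\lfloor nd_1/2\rfloor\le\lfloor nR\rfloor$, and we pad with zeros.

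For (i), use the base word $(\lfloor x_i\rfloor)_{i\le n}$. It differs from a typical $x$ in at most $2\eta n\le\theta n$ positions. Two typical sequences within distance $nd_1$ have base words within distance $nd_1+4\eta n\le\frac54nd_1$. Their full codewords are therefore within distance $2nd_1$.

For (ii), take the base word from the encoder in the proof of Theorem \ref{thm:bits}(ii). It agrees with $x$ on every binary block, and blocks have length less than $2k$. So it differs from a typical $x$ in at most $4k\eta n=\theta n$ positions. For atypical $x$, append the all-zero index. The error probability tends to zero. For large $n$, any two sequences within distance $nd_1$ receive codewords within distance
\[
1+9n\sqrt{d_1}+nd_1/2\le10n\sqrt{d_1}.
\]
For the finitely many remaining $n$, use a constant encoder. \qed

\end{document}
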